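# The Minimal Number of Inputs for Linear Ensembles with Linear Parameter Variation and $C^k$ Control Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many inputs are needed to control the ensemble $\dot X=\beta AX+B(\beta)U$, where $A$ is real and invertible, $\beta$ ranges over a compact interval, and $B$ may be any matrix of class $C^k$. For constant $B$, Li and Qi showed that a Jordan block of size $n$ requires $n$ inputs. We prove that, on an interval that excludes the origin, the minimum over $C^k$ for such a block is $\min\{n,\lfloor k/2\rfloor+2\}$. Thus two inputs suffice in every dimension if $k\le1$, and the count $n$ survives exactly when $k\ge2n-4$. For every invertible $A$, we give the minimum for uniform and for $L_p$ ensemble controllability, $1\le p<\infty$, in terms of the sizes of the Jordan blocks with overlapping spectra. Once the minimum is met, controllability is generic in $C^k$ in the sense of Baire, subject in the uniform case to the Hautus rank condition.

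## I. Introduction

A pulse applied to a sample of nuclear spins, or a command sent to a robot whose model is uncertain, must work for a whole continuum of parameter values at once [1], [2]. Independent control channels are scarce in such applications. A basic design question is therefore how few of them can steer the entire family.

For linear ensembles, controllability has been characterized through the singular values of the input-to-state operator [3] and studied by complex approximation [4], [5]. Li and Qi [6] obtained rank conditions for $\dot X=\beta AX+BU$ with constant $A$ and $B$, a class revisited in [7]. They found that a Jordan block of size $n$ needs $n$ inputs, although a single input controls each individual system with nonzero $\beta$ [6, Proposition 3]. Rank tests that allow continuous control matrices were later given for classes of diagonalizable drifts [8], [9]. The arXiv version of [8] also states the requirement of $n$ inputs for a Jordan block. In [10, Remark 1], the reduction to a diagonal drift is asserted only for a subclass of systems, typified by constant control matrices. Other work treats several parameters [11] and feedback [12].

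To our knowledge, the number of inputs that a Jordan block needs when $B$ varies with the parameter has not been determined. In this paper, we show that it depends on the smoothness of $B$, and we compute it for every real invertible $A$ and every class $C^k$. For one Jordan block, on an interval that excludes the origin, the answer is
$$\min\{n,\lfloor k/2\rfloor+2\}.$$
This shows exactly how far the result of Li and Qi extends. Their count remains a lower bound for all control matrices with $2n-4$ continuous derivatives. Below that level, every two derivatives given up save one input. In particular, the requirement of $n$ inputs fails for continuous, and even for $C^1$, control matrices as soon as $n\ge3$.

Our lower bound develops the observation in [6] that the reachable states of a Jordan block obey a differential relation. The new step is to find how much smoothness makes such a relation survive passage to the limit. The matching construction tests a lacunary series one frequency at a time, as in the classical Fourier proofs of nowhere differentiability [13]. A related effect of irregularity was found by Bishop [14]: on certain nonrectifiable arcs, a polynomial and its derivatives can approximate unrelated functions.

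Section II sets up the problem in dual form. Section III treats a two-input system and then proves the general formula. Section IV gives examples.

## II. Preliminaries on Linear Ensemble Systems

Consider
$$\frac{d}{dt}X(t,\beta)=\beta AX(t,\beta)+B(\beta)U(t),\qquad \beta\in K. \tag{1}$$
Throughout, $K$ is a compact interval of positive length, $A\in\mathbb R^{n\times n}$ is invertible, and $B\in C(K,\mathbb R^{n\times m})$ has columns $b_1,\dots,b_m$. The control $U$ is real and piecewise continuous.

The system is *uniformly ensemble controllable* if every continuous initial state can be steered, in finite time, arbitrarily close to every continuous target in the supremum norm. Using the $L_p$ norm instead, with $1\le p<\infty$, defines *$L_p$-ensemble controllability*. Invertibility of $A$ is necessary for both: if $yA=0$ for a nonzero row $y$, then $yX(T,\cdot)-yX(0,\cdot)$ stays in the span of $yb_1,\dots,yb_m$.

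Index the complex Jordan blocks of $A$ by $a$, with eigenvalues $\lambda_a$ and sizes $d_a$. On block $a$ we can write $A=\lambda_ae^Z$, where $Z$ is nilpotent, and choose a basis $v_{aj}=Z^jv_{a0}$, $0\le j<d_a$. We choose real bases for real eigenvalues and conjugate bases for conjugate blocks. We write $\xi=\sum\xi_{aj}v_{aj}$ and call $j$ the *level* of the coordinate $\xi_{aj}$. The corresponding row of $B$ is denoted by $B_{aj}$.

A continuous linear functional on $C(K,\mathbb C^n)$ has the form
$$\Lambda(\xi)=\sum_{a,j}\int_K\xi_{aj}\,d\nu_{aj},$$
where the $\nu_{aj}$ are complex measures. We put $\nu_{aj}=0$ for $j\ge d_a$. We call $\Lambda$ an *annihilator* if it vanishes on $(\beta A)^lb_c$ for all $l\ge0$ and $1\le c\le m$.

The spectrum of block $a$ is the segment $\sigma_a=\lambda_aK\subset\mathbb C$. Remove from $\bigcup_a\sigma_a$ the origin and all endpoints of the $\sigma_a$. What remains is a finite disjoint union of open segments, which we call *cells*. A cell has the form $\{e^{x+\mathrm i\theta}:x\in I\}$ for an open interval $I$. Let $\chi$ be the set of blocks whose spectra contain it. All other spectra are disjoint from it.

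When working on a cell, we regard $\xi_{aj}$, $B_{aj}$ and $\nu_{aj}$, for $a\in\chi$, as functions and measures on $I$, through the substitution $\beta=e^{x+\mathrm i\theta}/\lambda_a$. Primes and $\partial$ denote differentiation in $x$. A family $(\xi_{aj})_{a\in\chi}$ with compact support in $I$ is identified with a function on $K$ by extension by zero.

For a smooth scalar function $f$ on $I$, define
$$(f\star\xi)_{aj}=\sum_{l\le j}\frac{f^{(j-l)}}{(j-l)!}\,\xi_{al},\qquad (R\xi)_{aj}=\sum_{l\le j}\frac{(-\partial)^{j-l}}{(j-l)!}\,\xi_{al}. \tag{2}$$
On the cell we have $\beta A=e^{\mathrm i\theta}e^{x+Z}$. Hence $P(\beta A)\xi=f\star\xi$ for every polynomial $P$, where $f(x)=P(e^{x+\mathrm i\theta})$.

Identify block $a$ of $\xi$ with $\sum_j\xi_{aj}\epsilon^j$ modulo $\epsilon^{d_a}$. Then $f\star\xi=(e^{\epsilon\partial}f)\xi$ and $R=e^{-\epsilon\partial}$. Thus $R$ is invertible, both on test functions and on distributions. Leibniz's rule gives, for every distribution $\xi$,
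$$R(f\star\xi)=f\,R\xi. \tag{3}$$

**Proposition 1.**

(i) *The system (1) is uniformly ensemble controllable if and only if its only annihilator is zero. It is $L_p$-ensemble controllable if and only if no nonzero annihilator has densities in the dual space $L_{p'}$.*

(ii) *On each cell, every annihilator satisfies*
$$\Lambda(f\star b_c)=0\quad\text{for all }f\in C_c^\infty(I),\ 1\le c\le m. \tag{4}$$
*Conversely, a continuous functional that is carried by a compact subset of one cell and satisfies (4) is an annihilator.*

*Proof:* See Appendix A. Part (i) is the standard criterion for approximate controllability [15]. $\square$

We say that $B$ satisfies the *Hautus condition* if both of the following hold:

- For each $z\ne0$, the rows $B_{a0}(z/\lambda_a)$ with $z\in\sigma_a$ are linearly independent.
- If $0\in K$, then $\operatorname{rank}B(0)=n$.

The coordinates $\xi_{a0}$ give bases of the left eigenspaces of $A$. By the Hautus test [16], the condition therefore says that every finite subensemble of (1) is controllable. In particular, it is necessary for uniform ensemble controllability.

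Let $g=n$ if $0\in K$. Otherwise, let $g$ be the largest number of blocks whose spectra have a common point.

**Proposition 2.** *The Hautus condition defines an open subset of $C(K,\mathbb R^{n\times m})$. This set is empty if $m<g$, and contains a constant matrix if $m\ge g$.*

*Proof:* The condition consists of finitely many full-rank requirements on compact sets: one on each intersection of spectra, and one at $\beta=0$ if $0\in K$. It is therefore open, and it forces $m\ge g$.

Suppose that $m\ge g$. If $0\in K$, take $B=[I_n\ \ 0]$. Otherwise, color the spectra on each ray in the closed upper half-plane greedily, in order of their inner endpoints, so that intersecting spectra receive different colors. At most $g$ colors are used. Give conjugate blocks the same color, and denote the color of block $a$ by $c(a)$. The matrix $B=\sum_av_{a0}e_{c(a)}^{\mathsf T}$ is real and satisfies the condition. $\square$

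We will measure regularity on an open interval with the following spaces. For an integer $\kappa\ge0$, let $\mathcal M^\kappa$ consist of the distributions whose $\kappa$-th derivative is a locally finite measure. Let $\mathcal M^{-\kappa}$ consist of the $\kappa$-th derivatives of such measures. In particular, $\mathcal M^1$ is the space of functions of locally bounded variation.

These spaces decrease as $\kappa$ increases and are stable under multiplication by smooth functions. Also, $\tau\in\mathcal M^\kappa$ if and only if $\tau'\in\mathcal M^{\kappa-1}$. If $\tau\in\mathcal M^\kappa$, with $\kappa$ any integer, then
$$|\tau(\phi e^{-\mathrm iNx})|\le CN^{-\kappa}\|\phi\|_{C^{|\kappa|}},\qquad N\ge1, \tag{5}$$
for all test functions $\phi$ supported in a fixed compact set. For $\kappa\le0$ this is immediate. For $\kappa>0$ it holds because $(\phi\tau)^{(\kappa)}$ is a measure of mass at most $C\|\phi\|_{C^\kappa}$.

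## III. The Minimal Number of Inputs

### A. A Jordan Block with Two Inputs

We begin with a system for which controllability is equivalent to a lack of smoothness. Let $J_n(\lambda)$ denote the upper triangular Jordan block of size $n$.

**Proposition 3 (A Motivating Example).** *Let $n\ge3$, $\lambda\in\mathbb R\setminus\{0\}$, $0\notin K$ and $w\in C(K,\mathbb R)$. The system*
$$\frac{d}{dt}X(t,\beta)=\beta J_n(\lambda)X(t,\beta)+e_n\big(u_1(t)+w(\beta)u_2(t)\big)$$
*is uniformly ensemble controllable if and only if there is no nonempty open subinterval of $K$ on which the second distributional derivative of $w$ is a measure.*

*Proof:* There is one block and one cell, and we may take $v_0=e_n$. The Hautus condition holds. The condition on $w$ is unaffected by the change of variable from $\beta$ to $x$.

(Sufficiency) Suppose that there is a nonzero annihilator. By the Hautus condition, it is not carried by the endpoints of $K$. Let $r$ be the highest level with $\nu_r\ne0$ on $I$. Equation (4) gives
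$$\sum_{j\le r}\frac{(-\partial)^j\nu_j}{j!}=0,\qquad \sum_{j\le r}\frac{(-\partial)^j(w\nu_j)}{j!}=0.$$
Hence $r\ge1$, and integrating $r-1$ times shows that
$$y_1=\nu_r'-r\nu_{r-1},\qquad y_2=(w\nu_r)'-rw\nu_{r-1}$$
belong to $\mathcal M^1$. It follows that $\nu_r$ and $w\nu_r$ belong to $\mathcal M^1$.

Choose an interval on which the function $\nu_r$ is bounded away from zero. There $w\in\mathcal M^1$. Since $w$ is continuous, the product rule $(w\nu_r)'=w\nu_r'+\nu_rw'$ is valid. Therefore $w'=(y_2-wy_1)/\nu_r\in\mathcal M^1$, so $w''$ is a measure on this interval.

(Necessity) Suppose that $w'\in\mathcal M^1$ on an open interval $J$. The state $\eta=f_1\star b_1+f_2\star b_2$ has coordinates $\eta_j=(f_1^{(j)}+wf_2^{(j)})/j!$, so
$$\eta_0'-\eta_1=w'f_2,\qquad \eta_1'-2\eta_2=w'f_2'.$$
If $w'=0$ on $J$, let $\Lambda(\xi)=\int\phi(\xi_0'-\xi_1)\,dx$, where $0\ne\phi\in C_c^\infty(J)$. Otherwise, first shrink $J$ so that $w'$ is bounded away from zero, and let
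$$\Lambda(\xi)=\int\frac{\phi'(\xi_0'-\xi_1)+\phi(\xi_1'-2\xi_2)}{w'}\,dx .$$
In both cases, integration by parts represents $\Lambda$ by measures, not all zero. Also $\Lambda(\eta)=0$; in the second case the integrand is $(\phi f_2)'$. By Proposition 1, the system is not controllable. $\square$

For example, take $w$ to be a primitive of a continuous nowhere differentiable function. This gives a $C^1$ control matrix with two columns that controls a Jordan block of any size $n\geq3$.

### B. Arbitrary Jordan Structure and Smoothness

Fix an integer $k\ge0$, and put
$$s=\lfloor k/2\rfloor,\qquad q=s+1.$$
For a cell with block set $\chi$, the number of coordinates of level below $q$ is
$$n_q=\sum_{a\in\chi}\min\{d_a,q\}.$$
Define $F_k(\chi)=n_q+1$ if both of the following hold, and $F_k(\chi)=n_q$ otherwise:

- Some block in $\chi$ has size greater than $q$.
- Either $k$ is odd, or no block in $\chi$ has size exactly $q$.

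Let $\mu_k$ be the maximum of $F_k(\chi)$ over all cells.

**Theorem 1.** *Let $A$ be real and invertible, and let $K$ be a compact interval of positive length. The least $m$ for which some $B\in C^k(K,\mathbb R^{n\times m})$ makes (1)*

(i) *$L_p$-ensemble controllable is $\mu_k$, for every $1\le p<\infty$;*

(ii) *uniformly ensemble controllable is $\max\{g,\mu_k\}$.*

*The minima are the same if $C^k$ is replaced by the Hölder class $C^{k,\alpha}$ with $0<\alpha<1$.*

The theorem follows from Proposition 2 and from Theorems 2 and 3 below.

#### 1) The Lower Bound

**Theorem 2.** *Suppose that $B$ is continuous and that its $k$-th distributional derivative is bounded. If $m<\mu_k$, then (1) is neither uniformly nor $L_p$-ensemble controllable, for any $1\le p<\infty$.*

*Proof:* Choose a cell with $m<F_k(\chi)$. By Proposition 1, it suffices to construct a nonzero functional that satisfies (4) and has bounded densities with compact support in this cell.

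Call a function *admissible* if its distributional derivatives of orders $0,\dots,s$ are locally bounded. Admissible functions form an algebra, which contains the reciprocal of each continuous, nowhere vanishing member. Let $y$ be admissible with compact support, and let $D$ be a constant-coefficient operator of order at most $s$. Then integration by parts turns $\xi\mapsto\int yD\xi\,dx$ into a functional with bounded densities.

Let $R_<\xi$ consist of the $n_q$ coordinates of $R\xi$ of level below $q$. The operator $R_<$ has order at most $s$, so the $n_q\times m$ matrix
$$W=R_<B$$
is admissible. It is also continuous, because $k-s\ge1$ unless $k=0$. For a column $f=(f_1,\dots,f_m)^{\mathsf T}$ of test functions, put $\eta=\sum_cf_c\star b_c$. By (3),
$$R_<\eta=Wf. \tag{6}$$

(Case I: $\operatorname{rank}W<n_q$ everywhere) Near a point where the rank of $W$ is largest, Cramer's rule gives an admissible row $y$, with one entry equal to $1$, such that $yW=0$. Take a nonzero test function $\phi$ supported there, and let
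$$\Lambda(\xi)=\int\phi\,yR_<\xi\,dx.$$
This vanishes on $\eta$ by (6). It is nonzero because $R$ is invertible on test functions.

If Case I does not apply, then $n_q\le m<F_k(\chi)$. Hence $m=n_q$, $F_k(\chi)=n_q+1$, and $W$ is invertible on some open interval $J$. Choose a block $a_*\in\chi$ of size greater than $q$.

(Case II: $k=2s+1$) The row $V=(RB)_{a_*q}$ is admissible, since $k-q=s$. For $0\ne\phi\in C_c^\infty(J)$, let
$$\Lambda(\xi)=\int\phi\,\big[(R\xi)_{a_*q}-VW^{-1}R_<\xi\big]\,dx .$$
The first term has a smooth coefficient, so $\Lambda$ has bounded densities. It vanishes on $\eta$, because $(R\eta)_{a_*q}=Vf$. Its density in the coordinate $\xi_{a_*q}$ is $\phi$, so it is nonzero.

(Case III: $k=2s$) Here no block in $\chi$ has size $q$. Every block that has a level $s$ therefore also has a level $q$, and we can define
$$(S\xi)_{aj}=\begin{cases}\partial(R\xi)_{aj},& j<s,\\ \partial(R\xi)_{as}+q\,(R\xi)_{aq},& j=s.\end{cases}$$
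In the second line, the only derivative of order $q$ is $\xi_{a0}^{(q)}$. Its coefficient is
$$\frac{(-1)^s}{s!}+q\,\frac{(-1)^q}{q!}=0.$$
Thus $S$ has order at most $s$, and the square matrix $V=SB$ is admissible. By (3),
$$S\eta=Vf+Wf'.$$
For a row $\phi$ of test functions on $J$, let
$$\Lambda(\xi)=\int\Big[\phi'\,W^{-1}R_<\xi+\phi\,W^{-1}\big(S\xi-VW^{-1}R_<\xi\big)\Big]dx .$$
This functional has bounded densities, and $\Lambda(\eta)=\int(\phi f)'\,dx=0$. Its density in the coordinate $\xi_{a_*q}$ is $q$ times the entry $(a_*,s)$ of the row $\phi W^{-1}$. This is nonzero for a suitable $\phi$. $\square$

**Remark 1 (The Hölder Endpoint).** Theorem 2, with $k+1$ in place of $k$, applies to $B\in C^{k,1}$. Hence every change in the minimal number of inputs occurs exactly at a Lipschitz endpoint $\alpha=1$.

#### 2) The Matching Construction

We first prove two regularity properties of annihilators. In both lemmas, $\Lambda$ is an annihilator, and $J\subset I$ is an open interval on which $\nu_{aj}=0$ for all $a\in\chi$ and $j>r$.

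**Lemma 1.** *If the rows $B_{a0}$, $a\in\chi$, are linearly independent at every point of $J$, then the measures $\nu_{ar}$ are absolutely continuous on $J$.*

*Proof:* On $J$, equation (4) reads $\sum_{j\le r}(-\partial)^j\omega_j/j!=0$, where
$$\omega_j=\sum_{a,l}B_{al}\,\nu_{a,l+j}$$
is a row of measures. Hence $\omega_r^{(r)}\in\mathcal M^{1-r}$, so $\omega_r\in\mathcal M^1$. In particular, the measure $\omega_r=\sum_aB_{a0}\nu_{ar}$ is absolutely continuous. Now multiply by a continuous right inverse of the matrix with rows $B_{a0}$. $\square$

The next lemma is the source of the factor two in Theorem 1.

**Lemma 2.** *Let $0\le q_a\le d_a$ be integers, for $a\in\chi$. Suppose that the first $\sum_aq_a$ columns of $B$ are smooth. Suppose also that the square submatrix of $RB$ formed by these columns and the rows $(a,j)$, $j<q_a$, is invertible on $J$. Put $r_a=\min\{r,d_a-1\}$, and let $\kappa$ be an integer such that*
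$$\kappa\le2q_a-r_a\quad\text{whenever }q_a\le r_a. \tag{7}$$
*Then there are $\tau_{al}\in\mathcal M^\kappa$ such that $\Lambda(\xi)=\sum_{a,l}\tau_{al}\big((R\xi)_{al}\big)$ for all test functions $\xi$ on $J$.*

*Proof:* Let $\tau=\Lambda\circ R^{-1}$. By (2),
$$\tau_{al}=\sum_{j\ge l}\frac{(-\partial)^{j-l}\nu_{aj}}{(j-l)!},\qquad \nu_{aj}=\sum_{l\ge j}\frac{\partial^{\,l-j}\tau_{al}}{(l-j)!}. \tag{8}$$
Thus $\tau_{al}\in\mathcal M^{-r}$, and $\tau_{al}=0$ for $l>r_a$. It suffices to show that, if all $\tau_{al}$ belong to $\mathcal M^\rho$ with $\rho<\kappa$, then all belong to $\mathcal M^{\rho+1}$.

Fix $a$ with $q_a\le r_a$. Differentiating the second identity in (8) $j$ times gives
$$\partial^j\nu_{aj}=\sum_{l=0}^{r_a}l(l-1)\cdots(l-j+1)\,\frac{\partial^l\tau_{al}}{l!},\qquad 0\le j\le r_a-q_a .$$
The left side belongs to $\mathcal M^{q_a-r_a}$, which is contained in $\mathcal M^{\rho+1-q_a}$ by (7). The terms with $l<q_a$ also belong to $\mathcal M^{\rho+1-q_a}$.

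The remaining terms form a square linear system in $\partial^l\tau_{al}/l!$, $q_a\le l\le r_a$. Its $j$-th row consists of the values of a monic polynomial of degree $j$, so its determinant is a nonzero Vandermonde determinant. Consequently $\partial^l\tau_{al}\in\mathcal M^{\rho+1-q_a}$, and hence $\tau_{al}\in\mathcal M^{\rho+1}$, for all $l\ge q_a$.

Finally, (3) and (4) give $\sum_{a,l}(Rb_c)_{al}\tau_{al}=0$ for each smooth column $b_c$. By the invertibility assumption, the $\tau_{al}$ with $l<q_a$ are linear combinations of the others, with smooth coefficients. They therefore belong to $\mathcal M^{\rho+1}$ as well. $\square$

**Theorem 3.** *Let $m\ge\mu_k$.*

(i) *The matrices $B$ that make (1) $L_p$-ensemble controllable for all $1\le p<\infty$ form a dense $G_\delta$ subset of $C^k(K,\mathbb R^{n\times m})$.*

(ii) *Those that make (1) uniformly ensemble controllable form a dense $G_\delta$ subset of the set of $C^k$ matrices satisfying the Hautus condition.*

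*In both cases, the controllable matrices that belong to $C^{k,\alpha}$ for every $\alpha<1$ are already dense.*

*Proof:* The set of $B$ for which a given target lies at distance less than $\varepsilon$ from some $\sum_cP_c(\beta A)b_c$ is open. Taking countably many targets, tolerances and exponents $p$ gives the $G_\delta$ assertions. We prove density by perturbing one column of a polynomial matrix.

(Step 1: The perturbation) For $h\ge1$, put
$$N_h=2^{h!},\qquad \gamma_h=N_h^{-k-1+1/\sqrt h},\qquad \psi_h(x)=e^{-x^2}\cos(N_hx).$$
Let $u^{(h)}$ run periodically through the standard basis of $\mathbb R^n$. Define
$$w_h(\beta)=\sum_{a,j}\psi_h\big(\log|\lambda_a\beta|\big)\,u^{(h)}_{aj}v_{aj},\qquad w=\sum_{h\ge1}\gamma_hw_h,$$
with $w_h(0)=0$.

Each $w_h$ is real, because conjugate eigenvalues have equal moduli. It is smooth, including at $\beta=0$, because $e^{-x^2}$ decays faster than every exponential. Moreover, $\|w_h\|_{C^j(K)}\le C_jN_h^j$ for all $j$. By interpolation, $\|w_h\|_{C^{k,\alpha}}\le CN_h^{k+\alpha}$, so $w\in C^{k,\alpha}$ for every $\alpha<1$.

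(Step 2: The polynomial part) On each cell, let $\Delta(B)$ be the determinant of the first $n_q$ columns of $R_<B$.

If some block in $\chi$ has size greater than $q$, we need a second determinant. Set $q_a=\min\{d_a,q\}$, with one exception: if $k$ is even and $\chi$ contains blocks of size $q$, choose one such block $a_0$ and set $q_{a_0}=q-1$. In either case,
$$\sum_{a\in\chi}q_a=F_k(\chi)-1\le m-1 .$$
Let $\Gamma(B)$ be the determinant of the submatrix in Lemma 2. It does not involve the last column of $B$. If no block in $\chi$ has size greater than $q$, set $\Gamma(B)=1$.

Real polynomial matrices $B^0$ are dense in $C^k$. Adding a constant matrix $G$ to $B^0$ adds the rows $G_{aj}$ to $RB^0$. At a fixed point of a cell, $\Delta(B^0+G)$ and $\Gamma(B^0+G)$ are therefore nonzero polynomials in $G\in\mathbb C^{n\times m}$. They are nonzero on an open dense set of real $G$.

We may thus assume that neither $\Delta(B^0)$ nor $\Gamma(B^0)$ vanishes identically on any cell. Both are polynomials in $e^x$, so they have finitely many zeros. Now let
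$$B=B^0+\delta\,w\,e_m^{\mathsf T}. \tag{9}$$
The determinant $\Delta(B)$ is continuous in $x$ and affine in $\delta$. The sets $\{x:\Delta(B^0)\ne0,\ \Delta(B)=0\}$ are therefore disjoint for distinct $\delta$, and only countably many have positive measure. Hence there are arbitrarily small real $\delta\ne0$ for which, on every cell, the open set
$$\Omega=\{x\in I:\Delta(B)\Gamma(B)\ne0\}$$
has full measure. Fix such a $\delta$.

(Step 3: Every annihilator vanishes on $\Omega$) Suppose that an annihilator $\Lambda$ is nonzero on a component $J$ of $\Omega$. Let $r$ be the highest level at which some $\nu_{ar}$ is nonzero on $J$.

(Case I: $r<q$) Let $W$ consist of the first $n_q$ columns of $R_<B$. It is invertible on $J$ and of class $C^s$. Given a test function $\xi$ on $J$, put $f=W^{-1}R_<\xi$. By mollification, choose test functions $f_h$ on $J$ that converge to $f$ in $C^s$.

By (2), the coordinates of $\eta_h=\sum_cf_{h,c}\star b_c$ of level below $q$ converge uniformly. Also $R_<\eta_h=Wf_h\to R_<\xi$. Since $R$ is triangular and invertible on distributions, these coordinates converge to those of $\xi$. Therefore $\Lambda(\xi)=\lim\Lambda(\eta_h)=0$, a contradiction.

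(Case II: $r\ge q$) Some block in $\chi$ now has size greater than $q$. We apply Lemma 2 with $\kappa=k+1-r$. To check (7), note that $q_a\le r_a$ implies $q_a=q$ or $a=a_0$. In the first case, use $2q\ge k+1$. In the second, $k=2q-2$ and
$$2q_a-r_a=q-1=k+1-q\ge\kappa .$$

Fix $\phi\in C_c^\infty(J)$, and put $f_h=\phi e^{-\mathrm iN_hx}$ and $L=n+|\kappa|$. Lemma 2, (3) and (5) show that every smooth $b$ satisfies
$$|\Lambda(f_h\star b)|\le CN_h^{\,r-k-1}\|b\|_{C^L(K)}, \tag{10}$$
where $C$ is independent of $h$ and $b$.

Split the last column of $B$ as
$$b_m=b^-+\delta\gamma_hw_h+b^+.$$
Here $b^-$ contains the polynomial part and the terms of index below $h$, and $b^+$ contains the terms of index above $h$. We have $\|b^-\|_{C^L}\le CN_{h-1}^L=CN_h^{L/h}$. By (10),
$$\frac{|\Lambda(f_h\star b^-)|}{\gamma_hN_h^r}\le CN_h^{L/h-1/\sqrt h}=C\,2^{(h-1)!\,(L-\sqrt h)}\longrightarrow0 .$$
For large $h$ we also have $\|b^+\|_\infty\le CN_{h+1}^{-1/2}=CN_h^{-(h+1)/2}$. Only levels up to $r$ contribute to $\Lambda$ on $J$, so (2) gives
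$$\frac{|\Lambda(f_h\star b^+)|}{\gamma_hN_h^r}\le C\,\frac{\|b^+\|_\infty}{\gamma_h}\longrightarrow0 .$$
Since $\Lambda(f_h\star b_m)=0$ and $\delta\ne0$, it follows that $N_h^{-r}\Lambda(f_h\star w_h)\to0$.

On the cell, the coordinates of $w_h$ are $\psi_h(x)u^{(h)}_{aj}$. Hence (2) also gives
$$N_h^{-r}\Lambda(f_h\star w_h)=\frac{(-\mathrm i)^r}{2\,r!}\sum_{a\in\chi}u^{(h)}_{a0}\int\phi\,e^{-x^2}\big(1+e^{-2\mathrm iN_hx}\big)\,d\nu_{ar}+O(N_h^{-1}).$$
The rows $B_{a0}$ are among the rows of $R_<B$, so they are independent on $J$. By Lemma 1 and the Riemann–Lebesgue lemma, the oscillating integrals tend to zero. We conclude that
$$\sum_{a\in\chi}u_{a0}\int\phi\,e^{-x^2}\,d\nu_{ar}=0$$
for every standard basis vector $u$, and hence for every $u\in\mathbb C^n$. Taking $u=v_{a0}$ and varying $\phi$ shows that each $\nu_{ar}$ vanishes on $J$. This contradicts the choice of $r$.

(Step 4: Controllability) Only finitely many pairs $(a,\beta)$ have $\lambda_a\beta$ outside all cells. By Step 3, every annihilator is therefore carried by a set of Lebesgue measure zero. Proposition 1 shows that (9) gives $L_p$-ensemble controllability for all $1\le p<\infty$. This proves (i).

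Suppose that (9) also satisfies the Hautus condition. If an annihilator were nonzero on a cell, Lemma 1 with $J=I$ would make its measures of highest nonzero level absolutely continuous. This is impossible, because they are carried by a null set. Every annihilator is thus carried by a finite subset of $K$. It vanishes because the corresponding finite subensemble is controllable. The Hautus condition is open and the matrices (9) are dense, so (ii) follows. $\square$

**Remark 2 (Spectra That Only Touch).** For $k\ge2n$, we have $F_k(\chi)=\sum_{a\in\chi}d_a$, which agrees with the count given on a cell by the rank conditions of [6]. At a point where two spectra only touch, however, Theorem 1 counts blocks and not their sizes.

This exception is also needed in [6, Theorem 3]. Take $A=\operatorname{diag}(J_2(1),2)$ and $K=[1,2]$, and let $B$ have rows $(1,0)$, $(0,1)$, $(1,0)$. The corresponding diagonal system is uncontrollable. For the Jordan system, the states $\sum_cP_c(\beta A)b_c$ are
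$$\big(P_1(\beta)+\beta P_2'(\beta),\ P_2(\beta),\ P_1(2\beta)\big).$$
Given a continuous target $\xi$, choose $P_2$ uniformly close to $\xi_2$ with $2P_2'(2)=\xi_1(2)-\xi_3(1)$. The function that $P_1$ must approximate is then continuous on $[1,4]$. Hence the Jordan system is uniformly ensemble controllable.

## IV. Examples

**Example 1 (One Jordan Block).** Let $A=J_n(\lambda)$ with $\lambda\in\mathbb R\setminus\{0\}$, and let $0\notin K$. There is one cell, and $g=1$. We have $\mu_k=n$ if $n\le q$, and $\mu_k=q+1$ otherwise. For both notions of controllability, the minimal number of inputs is therefore $\min\{n,\lfloor k/2\rfloor+2\}$.

**Example 2 (Overlapping Spectra).** Let $A=\operatorname{diag}(J_5(1),J_2(\lambda))$ and $K=[1,2]$. Theorem 1 gives the following minimal numbers of inputs.

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 | $\ge6$ |
|---|---|---|---|---|---|---|---|
| $\lambda=3$ (disjoint spectra) | 2 | 2 | 3 | 3 | 4 | 4 | 5 |
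| $\lambda=3/2$ (overlapping spectra) | 3 | 3 | 4 | 5 | 6 | 6 | 7 |

The increase at the odd value $k=3$ is caused by the interaction of two blocks of different sizes.

**Example 3 (Resonant Oscillators).** Consider a cascade of $d$ harmonic oscillators whose drift has the blocks $J_d(\mathrm i)$ and $J_d(-\mathrm i)$, so that $n=2d$. If $K\subset(0,\infty)$, the two spectra are disjoint, and the minimal number of inputs is $\min\{d,\lfloor k/2\rfloor+2\}$.

If $K=[-1,1]$, uniform ensemble controllability requires $2d$ inputs for every $k$, as it does for constant $B$ in [6, Theorem 1]. For $L_p$-ensemble controllability, the minimum is $\min\{2d,2\lfloor k/2\rfloor+3\}$.

**Example 4 (A Constant Control Matrix).** The irregularity can be moved into the drift. Take $A$ and $K$ as in Example 1, with $m=\lfloor k/2\rfloor+2<n$. Let $B^0$ consist of the last $m$ columns of $I_n$. It satisfies the Hautus condition, so Theorem 3 provides a matrix $B$, arbitrarily close to $B^0$ in $C^k$, that makes (1) uniformly ensemble controllable.

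The matrix $Q=I_n+(B-B^0)(B^0)^{\mathsf T}$ is then invertible, and $QB^0=B$. Setting $Y=Q^{-1}X$ gives the uniformly ensemble controllable system
$$\frac{d}{dt}Y(t,\beta)=\beta\,Q(\beta)^{-1}AQ(\beta)\,Y(t,\beta)+B^0U(t).$$
Its control matrix is constant, of rank less than $n$. Its drift is similar to $\beta A$ for each $\beta$ and is arbitrarily close to $\beta A$ in $C^k$.

## V. Conclusions

We computed the minimal number of inputs for ensembles with drift $\beta A$, with $A$ real and invertible, over every class $C^k$ of control matrices. The count $n$ that Li and Qi found for a Jordan block, on an interval that excludes the origin, persists exactly when $k\ge2n-4$. At lower smoothness, resonance between the controls and the fine structure of $B$ replaces some of the inputs. Our results are qualitative and give no bound on the energy that this resonance requires. Estimating that energy, and extending the formula to drifts that are nonlinear in the parameter, are left open.

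## VI. Appendix

### A. Proof of Proposition 1

(i) Multiplication by $\beta A$ is a bounded operator on $C(K,\mathbb R^n)$ and on $L_p(K,\mathbb R^n)$. The states reachable from zero at time $T>0$ form the subspace of all integrals
$$\int_0^Te^{(T-t)\beta A}B(\beta)U(t)\,dt.$$
A continuous functional $\Lambda$ vanishes on this subspace if and only if $\Lambda(e^{t\beta A}b_c)=0$ for all $c$ and all $t\in[0,T]$. By the power series of the exponential, this means that $\Lambda$ is an annihilator, whatever the value of $T$.

A nonzero initial state only translates the reachable set, so the claim follows from the Hahn–Banach theorem. Complex functionals may be allowed, because the real and imaginary parts of an annihilator are annihilators.

(ii) Let $\Sigma$ be the union of the convex hulls of the sets $\sigma_a\cup\{0\}$. It is a finite union of segments issuing from the origin, so it is compact, with empty interior and connected complement. Given $f\in C_c^\infty(I)$, define $\Phi(e^{x+\mathrm i\theta})=f(x)$ on the cell, and $\Phi=0$ elsewhere on $\Sigma$. The function $\Phi$ vanishes near the origin. Its derivatives with respect to $z$, taken along the segments, are continuous on $\Sigma$.

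By Appendix B, there are polynomials that converge uniformly on $\Sigma$ to $\Phi^{(n)}$. Integrating them $n$ times from the origin gives polynomials $P_h$ such that $P_h^{(j)}\to\Phi^{(j)}$ uniformly on $\Sigma$ for all $j\le n$. On block $a$, with $z=\lambda_a\beta$, we have
$$P_h(\beta A)=\sum_{j<d_a}\frac1{j!}\Big[\Big(z\frac d{dz}\Big)^jP_h\Big](z)\,Z^j .$$
Since $z\,d/dz=\partial$ on the cell, $P_h(\beta A)b_c\to f\star b_c$ uniformly on $K$. This proves (4).

For the converse, let $P$ be a polynomial. Apply (4) to a test function that equals $P(e^{x+\mathrm i\theta})$ near the support of the functional. $\square$

### B. Lavrentiev's Theorem

Let $\Sigma\subset\mathbb C$ be compact, with empty interior and connected complement. Then every continuous function on $\Sigma$ is a uniform limit of polynomials in $z$. This is a special case of Mergelyan's theorem [17, Theorem 20.5].
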